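# Locating a semi-obnoxious covering facility with repelling polytopes: the limits of polynomial time for $\ell_p$ distances

Claude

*Autonomous unpublished manuscript*

**Keywords:** Continuous location; Push–pull; Semi-obnoxious facility; Margin maximization; $\ell_p$ distance; Hardness of approximation

**Abstract.** A facility must be close to given points and far from given polytopes. The distance is $\ell_p$, with $p$ rational or infinite, the polytopes are listed by their vertices, and the dimension is part of the input. Assuming P ≠ NP, we determine all continuous monotone objectives in the covering radius and the clearance, on a bounded range, that have a polynomial time approximation scheme with additive error. For $p=2$ they are those that do not gain when both squared radii grow by the same amount. For $p\ne2$ they are those that ignore the polytopes.

For $p\neq2$, finding a separating ball also has a sharp threshold $\rho_p$. It is polynomial when a fixed ratio of radii above $\rho_p$ is promised, and NP-hard for ratios between $1$ and $\rho_p$. We have $\rho_1=\rho_\infty=2$ and $2^{|1-2/p|}\le\rho_p\le3^{|1-2/p|}$.

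## 1. Introduction

Some facilities are wanted and unwanted at once: a transmitter has to reach its users, yet should keep away from the zones it disturbs. Models for such semi-obnoxious, or push–pull, facilities are surveyed in [7]. In the covering version a location is judged by two radii, the distance $r_+$ to the farthest demand point and the distance $r_-$ to the nearest repelling region. There is no agreed way of trading one against the other, so one often asks for the whole efficient frontier [13,14].

Plastria, Gordillo and Carrizosa [16] chose one trade-off, the quadratic margin $r_-^2-r_+^2$, and maximized it in the Euclidean plane by enumerating candidates. They proposed other balls and higher dimensions as extensions, and expected that heuristics would then be needed. High dimension is also the natural setting when the model is read as a classifier.

We determine for which $\ell_p$ distances and which trade-offs that expectation is right. Throughout, the dimension is part of the input and the regions are polytopes listed by their vertices. Statements that no algorithm exists assume P ≠ NP.

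- **Objectives (Theorem 10).** For $p=2$, a continuous monotone objective on a bounded range of radii has an approximation scheme exactly when it does not gain from adding a common amount to $r_+^2$ and $r_-^2$. Among the nonconstant margins $g(r_-)-g(r_+)$, only multiples of the quadratic one qualify. For $p\ne2$, no objective that depends on $r_-$ qualifies.
- **The Euclidean frontier (Theorem 11).** Convex programming gives the frontier up to the solution of [16]. Beyond that solution it is NP-hard to tell whether the frontier stays flat on a prescribed range or rises almost as fast as it possibly can.
- **Separation (Theorems 14 and 15).** Suppose that a location with $r_-\ge\rho r_+$ exists and that one with $r_->\sigma r_+$ is wanted, for fixed $\rho>\sigma\ge1$. This is polynomial above a threshold $\rho_p(\sigma)$ and NP-hard below it. The threshold is $\sigma$ for $p=2$ and $\sigma+1$ for $p=1,\infty$. For other $p$ we characterize and bound it, but have no closed form.

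The common source is Theorem 5. Letting the facility be random gives a convex relaxation. For $1<p<\infty$, every gap of this relaxation, on any fixed instance, turns into NP-hardness with essentially the same gap.

The closest earlier work known to us is the following.

- Differences of squared Euclidean distances are linear. This underlies the classical treatment of annulus area and circular separability [5,15,20], and our positive results for $p=2$ are simple consequences of it. What is new is the converse.
- Maximin dispersion from *points* has been studied in arbitrary dimension, with NP-hardness of exact solution and randomized rounding of relaxations [11,12,23]. Regions behave differently: Theorem 16 shows that our Euclidean hardness disappears for points.
- A contrast between $\ell_2$ and $\ell_1$ for exact nearest neighbor explanations appears in [3]. A threshold at ratio $3$ for learnability of balls in general metric spaces appears in [2]. Neither gives approximation thresholds.
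- That gaps of a relaxation imply hardness, and can be matched by generic rounding, is the idea of Raghavendra [17] and Raghavendra and Steurer [18]. They treat constraint satisfaction, and the hardness there assumes the Unique Games Conjecture. We need only P ≠ NP. Our Lemma 4 is a structured version of the inapproximability of norm maximization and width [4,6], and uses coordinate functions as in [10].

Section 2 sets up the model. Section 3 derives necessary conditions for tractability, Section 4 gives the matching algorithms, and Section 5 applies the results to examples.

## 2. The model

### 2.1. The basic aim

Fix $p\in[1,\infty]$, rational if finite, and write $\|\cdot\|$ for the $\ell_p$ norm. An *instance* consists of a set $G_+=\{a_1,\dots,a_n\}\subset\mathbb Q^d$ of $n\ge2$ demand points and a family $G_-=\{S_1,\dots,S_m\}$ of regions. Each region is the convex hull of a given list of rational points. Put $S=\bigcup_jS_j$ and

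$$r_+(x)=\max_{a\in G_+}\|x-a\|,\qquad r_-(x)=\min_{s\in S}\|x-s\|.$$

A pair $(r,q)$ is *attainable* if some location $x\in\mathbb R^d$ has $r_+(x)\le r$ and $r_-(x)\ge q$.

### 2.2. The optimization problems

We choose the unit of length so that the radii of interest are at most $1$.

**Definition 1.** An *objective* is a continuous function $U(r,q)$ on $[0,1]^2$, nonincreasing in $r$ and nondecreasing in $q$. For an instance with $\min r_+\le1$, let OPT be the maximum of $U$ over the attainable pairs. An *$\varepsilon$-solution* is a location $z$ together with a pair $(r,q)\in[0,1]^2$ such that

$$r_+(z)\le r+\varepsilon,\qquad r_-(z)\ge q-\varepsilon,\qquad U(r,q)\ge\mathrm{OPT}-\varepsilon .$$

The objective is *tractable* if, for each fixed $\varepsilon>0$, an $\varepsilon$-solution can be found in polynomial time.

**Definition 2.** Fix rationals $\rho>\sigma\ge1$. A location $z$ is *$\sigma$-separating* if $r_-(z)>\sigma r_+(z)$. Problem $\mathrm{Sep}(\rho,\sigma)$ is to find such a location, given the promise that some $x$ has $r_-(x)\ge\rho r_+(x)$.

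A $1$-separating location is the center of a ball that covers $G_+$ and misses all regions.

### 2.3. Random locations

**Definition 3.** Let $p<\infty$. A *random location* is a random vector $X$ in $\mathbb R^d$ with finitely many values. Put

$$\psi_X(y)=(\mathbb E\|X-y\|^p)^{1/p},\qquad r_+(X)=\max_{a\in G_+}\psi_X(a),\qquad r_-(X)=\min_{s\in S}\psi_X(s).$$

Let $\rho_p(\sigma)$ be the supremum of $r_-(X)/r_+(X)$ over all instances without a $\sigma$-separating location and all their random locations. We also set $\rho_\infty(\sigma)=\sigma+1$.

The function $\psi_X$ is convex, and Minkowski's inequality gives

$$|\psi_X(y)-\psi_X(y')|\le\|y-y'\|\le\psi_X(y)+\psi_X(y').\tag{1}$$

Moreover $\psi_X(y)^p=\sum_i\phi_i(y_i)$ with $\phi_i(u)=\mathbb E|X_i-u|^p$. So only the marginal distributions of $X$ matter, and our algorithms represent $X$ by them.

One planar instance will be used repeatedly. For rationals $r,q>0$ and $T>\max(r,q)$, the *corridor* has the demand points $(\pm r,0)$ and the regions $[-T,T]\times[q,T]$ and $[-T,T]\times[-T,-q]$. The origin has radii $(r,q)$, and

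$$r_+(y)\ge\max(r,\|y\|)\ \text{ for all }y,\qquad r_-(y)\le q\ \text{ for }y\in[-T,T]^2.\tag{2}$$

For $t\ge0$ let

$$\alpha_t(u)=\Big(\frac{|u+t|^p+|u-t|^p}2\Big)^{1/p},\qquad\beta_t(u)=(u^p+t^p)^{1/p}.$$

With a uniformly random sign, the random locations $(\pm t,0)$ and $(0,\pm t)$ have the respective radii

$$\big(\alpha_t(r),\beta_t(q)\big)\qquad\text{and}\qquad\big(\beta_t(r),\alpha_t(q)\big).\tag{3}$$

## 3. Necessary conditions for tractability

A Label Cover instance is a simple bipartite graph on $W\cup V$ with a map $\pi_{wv}:[L]\to[L]$ for each edge $wv$. A labeling $\ell$ of the vertices satisfies $wv$ if $\pi_{wv}(\ell(w))=\ell(v)$.

We use the following standard consequence of [1,19], see [8]. For every $\delta>0$ there are constants $L$ and $D$ for which it is NP-hard to distinguish between these two cases:

- YES: some labeling satisfies all edges;
- NO: no labeling satisfies more than a fraction $\delta$ of them.

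Here all degrees lie between $1$ and $D$, and all vertices of $V$ have the same degree.

Means, inner products and norms of functions on a finite set $\Omega$ refer to the uniform probability measure.

**Lemma 4.** *Fix $1<p<\infty$, an integer $k\ge2$ and rationals $\varepsilon,M>0$. For small enough $\delta$, a Label Cover instance can be turned in polynomial time into a finite set $\Omega$ and a polytope $C\ni0$ of mean zero functions on $\Omega$, given as a convex hull, such that:*

1. *in the YES case there is a map $\chi:\Omega\to[k]$ with classes of equal size for which $|\mathbb E[c\mid\chi=i]|\le\varepsilon$ for all $c\in C$ and all $i$;*
2. *in the NO case $C$ contains every mean zero function $c$ with $\|c\|_p\le M$.*

**Proof.** Let $\delta<1$ be rational and put $\Omega=V\times[k]^L$. Let $h_i:[k]\to\mathbb R$ be the indicator of $i$ minus $1/k$. For $w\in W$ let $\Omega_w$ consist of the pairs $(v,y)$ with $v$ adjacent to $w$, and define on $\Omega_w$

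$$f_{w,\ell,i}(v,y)=h_i\big(y_{\pi_{wv}(\ell)}\big),\qquad\ell\in[L],\ i\in[k].$$

Let $Q_w$ be the convex hull of the functions $\pm f_{w,\ell,i}$ and the cube $[-\delta,\delta]^{\Omega_w}$. It has bounded size, so its facets can be listed.

Let $Q$ be the set of functions on $\Omega$ whose restriction to each $\Omega_w$ lies in $Q_w$. This is a symmetric polytope with $0$ in its interior, described by polynomially many inequalities $\langle c_j,f\rangle\le1$. Its polar $Q^\circ$ is the convex hull of the $c_j$. Put

$$C=\{(\varepsilon/k)(c-\mathbb Ec):c\in Q^\circ\}.$$

*YES case.* Let $\ell$ satisfy all edges, and put $\chi(v,y)=y_{\ell(v)}$. The function $h_i\circ\chi$ has mean zero and restricts to $f_{w,\ell(w),i}$ on $\Omega_w$, so it lies in $Q$. For $c\in C$ we get

$$|\mathbb E[c\mid\chi=i]|=k\,|\langle c,h_i\circ\chi\rangle|\le\varepsilon.$$

*NO case.* Let $f\in Q$, so that $|f|\le1$. On $\Omega_w$ the function $f$ is uniformly within $\delta$ of some

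$$g_w=\sum_{\ell,i}b_{w,\ell,i}f_{w,\ell,i},\qquad\sum_{\ell,i}|b_{w,\ell,i}|\le1.$$

Choose a distribution $P_w$ on $[L]$ with $P_w(\ell)\ge\sum_i|b_{w,\ell,i}|$, and label $w$ according to it. For each $v$ fix a neighbor $w'$, draw a fresh independent $\ell'$ from $P_{w'}$, and give $v$ the label $\pi_{w'v}(\ell')$.

The functions $h_i(y_j)$ are bounded by $1$, and those with different $j$ are orthogonal. Hence the edge $wv$ is satisfied with probability at least

$$\mathbb E_y\,g_w(v,y)g_{w'}(v,y)\ge\mathbb E_y\,f(v,y)^2-2\delta.$$

Averaging over the edges gives $\|f\|_2^2\le3\delta$. For the conjugate exponent $p'<\infty$ this yields $\|f\|_{p'}\le(3\delta)^{\min(1/2,1/p')}$, which is at most $\varepsilon/(kM)$ for small $\delta$. By Hölder's inequality, $(k/\varepsilon)c\in Q^\circ$ whenever $\|c\|_p\le M$. □

**Theorem 5.** *Fix $1\le p<\infty$, an instance $I_0$ in $\mathbb R^{d_0}$, an integer $k\ge2$ and rationals $\varepsilon,M>0$. For small enough $\delta$, a Label Cover instance can be turned in polynomial time into an instance $I$ with one demand point $\hat a$ for each demand point $a$ of $I_0$, and one region $\hat S_j$ for each region $S_j$, such that the following hold.*

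1. *Every pair attainable in $I_0$ is attainable in $I$.*
2. *In the YES case, for every random location $X$ of $I_0$ that is uniform on a list of $k$ points, some location $x$ of $I$ satisfies, for all $a$ and $j$,*
$$\|x-\hat a\|=\psi_X(a),\qquad \operatorname{dist}(x,\hat S_j)\ge\min_{S_j}\psi_X-\varepsilon.$$
3. *In the NO case with $p>1$, for every location $z$ of $I$ with $r_+(z)\le M$, some $y\in\mathbb R^{d_0}$ satisfies, for all $a$ and $j$,*
$$\|z-\hat a\|\ge\|y-a\|,\qquad\operatorname{dist}(z,\hat S_j)\le\operatorname{dist}(y,S_j).$$
4. *In the NO case with $p=1$, suppose that the demand points of $I_0$ lie in $[-M,M]^{d_0}$. Then for every location $z$ of $I$ there are $y\in[-M,M]^{d_0}$ and $\tau\ge0$ such that the inequalities of item 3 hold with $\tau$ added to both right-hand sides.*

**Proof.** Apply Lemma 4 with $\varepsilon/d_0$ and $2M$, using the exponent $2$ if $p=1$. The locations of $I$ are the functions $z:\Omega\to\mathbb R^{d_0}$, with norm $(\mathbb E\|z(\omega)\|^p)^{1/p}$.

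Multiplication by $|\Omega|^{-1/p}$ maps this space isometrically onto $\ell_p^{\,d_0|\Omega|}$. To make the factor rational, let $b$ be the numerator of $p$ and first replace the Label Cover instance by $|\Omega|^{b-1}$ disjoint copies. This preserves both cases.

Write $\hat y$ for the constant function with value $y$. The demand points are the $\hat a$, and

$$\hat S_j=\{\hat s+c:\ s\in S_j,\ c\in C^{d_0}\}.$$

Since $d_0$ is fixed, $\hat S_j$ is the convex hull of a list of polynomial length.

1. Jensen's inequality gives $\|\hat y-\hat s-c\|\ge\|y-s\|$, with equality for $c=0$. So $\hat y$ has the same radii as $y$.

2. If $X$ is uniform on $x_1,\dots,x_k$, put $x(\omega)=x_{\chi(\omega)}$. Then $\|x-\hat y\|=\psi_X(y)$ for all $y$. Conditional expectation does not increase the norm, so
$$\|x-\hat s-c\|\ge\|x-\hat s-\mathbb E[c\mid\chi]\|\ge\psi_X(s)-\varepsilon.$$

3. Put $y=\mathbb Ez$. The first inequality is Jensen's. It gives $\|z-\hat y\|\le2M$, so $z-\hat y\in C^{d_0}$. For $s\in S_j$, the point $\hat s+z-\hat y$ therefore lies in $\hat S_j$, and its distance from $z$ is $\|y-s\|$.

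4. Let $z'$ arise from $z$ by truncating all entries to $[-M,M]$, and put $\tau=\|z-z'\|$. Since $p=1$, we have $\|z-\hat a\|=\|z'-\hat a\|+\tau$. Also $\operatorname{dist}(z,\hat S_j)\le\operatorname{dist}(z',\hat S_j)+\tau$. With $y=\mathbb Ez'$, the entries of $z'-\hat y$ are bounded by $2M$, so the argument of item 3 applies to $z'$. □

**Remark 6.** The theorem controls each distance separately, so it applies equally to weighted and minisum models. It also preserves disjointness of the regions, because the mean of a point of $\hat S_j$ lies in $S_j$.

**Corollary 7.** *Fix rationals $r,q,\varepsilon,M>0$. Among instances in which $(r,q)$ is attainable, it is NP-hard to distinguish between the following two cases.*

1. *For $1<p<\infty$:*
   - *YES: for all $t\ge0$, both pairs (3) are attainable after subtracting $\varepsilon$ from the second entry;*
   - *NO: every location with $r_+\le M$ has $r_+\ge r$ and $r_-\le q$.*
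2. *For $p\in\{1,\infty\}$:*
   - *YES: the pair $(r,\ q+\min(r,q)-\varepsilon)$ is attainable;*
   - *NO: every location has $r_+\ge r$ and $r_--r_+\le q-r$.*

**Proof.** For item 1 apply Theorem 5 with $k=2$ to a corridor with $T\ge M$, and use (2) and (3). For $p=1$ do the same with $T$ in place of $M$. With $t=\min(r,q)$, the first pair in (3) is then $(r,q+t)$.

For $p=\infty$ we reduce from 3-SAT, again with $t=\min(r,q)$. Use a coordinate $0$ and one coordinate per variable. The demand points are $\pm(r,r-t,\dots,r-t)$. Each clause gives a one-point region $s$, with entry $-q$ at its positive literals, $q$ at its negative literals and $0$ elsewhere. The origin has radii $(r,q)$.

Given a satisfying assignment, put $x_0=0$, $x_i=t$ for the true variables and $x_i=-t$ for the false ones. Then $x$ attains $(r,q+t)$.

Now let the formula be unsatisfiable, and let $z$ be any location. Then $r_+(z)\ge r$ and $\|z\|\le t+r_+(z)-r$. The signs of $z$ falsify some clause, whose point $s$ has $s_iz_i\ge0$ for all $i$. Hence

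$$r_-(z)\le\|z-s\|\le\max(q,\|z\|)\le q+r_+(z)-r.\qquad\square$$

**Theorem 8.** *Assume P ≠ NP, and let $U$ be tractable. If $p\ne2$, then $U$ does not depend on $q$. If $p=2$, then*

$$U\big(\sqrt{r^2+\tau},\sqrt{q^2+\tau}\big)\le U(r,q)\tag{4}$$

*for all $\tau\ge0$ for which both sides are defined.*

**Proof.** Two cases must be considered.

*Case $1<p<\infty$.* Let $r,q\in(0,1)$, and let $(r',q')\in[0,1]^2$ be one of the pairs (3). We claim that

$$U(r',q')\le U(r,q).\tag{5}$$

By continuity we may take $r$ and $q$ rational. If (5) fails, then $U(r',q'-\varepsilon)-\varepsilon>U(r-\varepsilon,q+\varepsilon)$ for small $\varepsilon$. Compute an $\varepsilon$-solution for an instance from Corollary 7 with $M=2$, and let $(r'',q'')$ be its pair. The test "$r''\ge r-\varepsilon$ and $q''\le q+\varepsilon$" succeeds in the NO case and fails in the YES case. This contradiction proves (5).

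For $p=2$, inequality (5) is (4) with $\tau=t^2$, and it extends to the boundary by continuity.

For $p\ne2$, note that as $t\to0$

$$\alpha_t(u)-u=\Theta(t^2),\qquad\beta_t(u)-u=\Theta(t^p),\tag{6}$$

uniformly for $u$ in a compact subset of $(0,\infty)$. Use the first pair of (3) if $p<2$, and the second if $p>2$. In such a step, the increase of $r$ divided by the increase of $q$ tends to $0$ with $t$.

Let $r<\bar r<1$ and $q<\bar q<1$. For small $t$, repeated steps take the second entry past $\bar q$ while the first stays below $\bar r$, without leaving the unit square. By (5) and monotonicity, $U(\bar r,\bar q)\le U(r,q)$. Letting $\bar r\to r$ shows that $U$ does not depend on $q$.

*Case $p\in\{1,\infty\}$.* Suppose that $u=U(r_0,q_0)>U(r_0,0)$, where we may take $r_0>0$. In the compact set $\{U\ge u\}$ choose $(r_1,q_1)$ with $r_1$ largest and then $q_1$ smallest. Since $U(r_1,0)\le U(r_0,0)$, we have $q_1>0$. Fix a rational $q<q_1$ with $q+\min(r_1,q)/2>q_1$.

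The set $\{U\ge u\}$ contains no pair $(r'',q'')$ with $r''\ge r_1$ and $q''-r''\le q-r_1$. Take $\varepsilon$ small and a rational $r\le r_1$ close to $r_1$. By compactness, the set $\{U\ge u-\varepsilon\}$ then contains no pair with

$$r''\ge r-\varepsilon,\qquad q''-r''\le q-r+2\varepsilon.\tag{7}$$

In the NO case of Corollary 7, the pair of an $\varepsilon$-solution satisfies (7). In the YES case $(r_1,q_1)$ is attainable, so that pair violates (7). This again contradicts P ≠ NP. □

## 4. Algorithms that reach these limits

### 4.1. Computing a random location

**Lemma 9.** *Let $p<\infty$. Given an instance and rationals $r,q\ge0$ and $\varepsilon>0$, one can either find a random location $X$ with $r_+(X)\le r+\varepsilon$ and $r_-(X)\ge q-\varepsilon$, or conclude that $(r,q)$ is not attainable. The time is polynomial in the input size and $(r+q)/\varepsilon$.*

**Proof.** Translate and scale so that $a_1=0$ and $r+q+\varepsilon=1$. Let $\Gamma$ be a grid on $[-1,1]$ with step at most $\varepsilon/(2d)$ and $O(d/\varepsilon)$ points. The unknowns are probability vectors $\mu_1,\dots,\mu_d$ on $\Gamma$. The function

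$$\phi_\mu(y)=\sum_i\sum_{g\in\Gamma}\mu_i(g)\,|g-y_i|^p$$

is linear in $\mu$ and convex in $y$. Impose the linear constraints

$$\phi_\mu(a)\le(r+\varepsilon/2)^p\quad(a\in G_+),\qquad\phi_\mu(s)\ge\max(0,q-\varepsilon/2)^p\quad(s\in S).$$

If $x$ attains $(r,q)$, then rounding $x$ to the grid satisfies them.

A nearly most violated constraint is found by inspecting $G_+$ and minimizing the convex function $\phi_\mu$ over each $S_j$. So the ellipsoid method [9] either shows infeasibility or finds a $\mu$ that violates no constraint by more than $(\varepsilon/2)^p$. Any $X$ with these marginals is as required. □

### 4.2. The tractable objectives and the Euclidean frontier

**Theorem 10.** *Assume P ≠ NP. For $p=2$, an objective is tractable if and only if it satisfies (4). For $p\ne2$, it is tractable if and only if it does not depend on $q$.*

**Proof.** Necessity is Theorem 8. If $U$ does not depend on $q$, it suffices to minimize the convex function $r_+$.

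Let $p=2$ and assume (4). Run Lemma 9 with accuracy $\eta\le1$ for all pairs of a fine fixed grid in $[0,1]^2$. Among the runs that return a random location, keep the pair $(r,q)$ with the largest value of $U$, and let $X$ be its random location. An optimal pair stays attainable when its first entry is rounded up and its second down. So $U(r,q)\ge\mathrm{OPT}-\varepsilon/2$ if the grid is fine enough.

Put $z=\mathbb EX$ and $\tau=\mathbb E\|X-z\|^2$. Then

$$\psi_X(y)^2=\|y-z\|^2+\tau\quad\text{for all }y,\tag{8}$$

and in particular $\tau\le r^2+3\eta$. With $\tau'=\min(\tau,r^2,q^2)$ we obtain

$$r_+(z)^2\le r^2-\tau'+3\eta,\qquad r_-(z)^2\ge q^2-\tau'-5\eta.$$

By (4), the pair $(\sqrt{r^2-\tau'},\sqrt{q^2-\tau'})$ has value at least $U(r,q)$. For small $\eta$, the location $z$ and a rational approximation of this pair form an $\varepsilon$-solution. □

The trade-off between the two radii is described by the function $\varphi(R)=\max\{r_-(x):r_+(x)\le R\}$.

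**Theorem 11.** *Let $p=2$. The quadratic margin $f=r_-^2-r_+^2$ is concave. Suppose that it has a maximizer $x^*$, with radii $(r^*,q^*)$.*

1. *For $\min r_+\le R\le r^*$ we have $\varphi(R)^2=R^2+\max\{f(x):r_+(x)\le R\}$.*
2. *For $R\ge r^*$ we have $q^*\le\varphi(R)\le\sqrt{q^{*2}+R^2-r^{*2}}$.*
3. *Fix rationals $r^*,q^*,\varepsilon>0$ and $M>r^*$. Consider instances with two demand points and two regions in which the origin maximizes $f$ and has these radii. It is NP-hard to distinguish those in which $\varphi$ equals the lower bound of item 2 throughout $[r^*,M]$ from those in which it is within $\varepsilon$ of the upper bound throughout.*

**Proof.** The margin is a minimum of affine functions:

$$f(x)=\min_{a\in G_+,\,s\in S}\big(2x\cdot(a-s)+\|s\|^2-\|a\|^2\big).$$

If $r_+(x)\le R$, then $r_-(x)^2\le R^2+f(x)$. This gives item 2 and one inequality of item 1. For the other, move from a maximizer of $f$ on $\{r_+\le R\}$ towards $x^*$ until $r_+=R$. By concavity, $f$ does not decrease.

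For item 3 take the instances of Corollary 7 with $(r,q)=(r^*,q^*)$. The origin has these radii. The demand points are the constant functions $(\pm r^*,0)$, and the regions contain the constant functions $(0,\pm q^*)$. Averaging over the signs in the formula for $f$ gives $f\le q^{*2}-r^{*2}$, so the origin is a maximizer. With $t^2=R^2-r^{*2}$, the NO and YES cases are the two cases of the statement. □

### 4.3. Rounding for every finite $p$

For $p\ne2$ there is no identity like (8). We give a rounding method that works whenever Definition 3 guarantees that a separating location exists. First we dispose of remote locations.

**Lemma 12.** *Let $\Delta$ be the diameter of $G_+$, and let $T>0$. If every location with $r_+\le T+\Delta$ has $r_-<T$, then every $\sigma$-separating location has $r_+<T$.*

**Proof.** Suppose that $r_-(z)\ge r_+(z)=\|z-a\|\ge T$ with $a\in G_+$. The point of the segment $[a,z]$ at distance $T$ from $a$ has $r_+\le T+\Delta$ and $r_-\ge T$, a contradiction. □

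**Lemma 13.** *Let $p<\infty$, and fix a rational $\rho>\rho_p(\sigma)$. Given an instance and a random location $X$ with $r_+(X)\le1$ and $r_-(X)\ge\rho$, a $\sigma$-separating location can be found in polynomial time.*

**Proof.** Translate so that $0\in G_+$. Then $\psi_X(y)\ge\|y\|-1$ by (1). Choose constants $r>1$ and $q<\rho$ with $q/r>\rho_p(\sigma)$, and put

$$\gamma=\frac{\rho-q}2,\qquad u_0=\frac{1+r^p}2,\qquad Z=[-\rho-2,\rho+2]^d,\qquad\phi=\psi_X^p.$$

For $z\in\mathbb R^d$ and $\lambda,\kappa\ge0$ define

$$H(z,\lambda,\kappa)=\min_{s\in Z}\big\{\|s-z\|^p-\kappa(\phi(s)-\rho^p)\big\}-\sigma^p\max_{a\in Z}\big\{\|a-z\|^p-\lambda(\phi(a)-u_0)\big\}.$$

*Step 1: if $H(z,\lambda,\kappa)>0$, then $z$ lies in $Z$ and is $\sigma$-separating.*

We have $G_+\subset Z$. So $\|s-z\|>\sigma\|a-z\|$ for all $a\in G_+$ and all $s\in Z$ with $\psi_X(s)\ge\rho$. These $s$ include $S\cap Z$ and the boundary of $Z$.

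If $z\notin Z$, taking $a=0$ and for $s$ the coordinatewise projection of $z$ on $Z$ gives a contradiction. Hence $z\in Z$. The segment from $z$ to any point of $S\setminus Z$ crosses the boundary of $Z$, so the inequality holds on all of $S$.

*Step 2: for every random location $Y$, in any dimension, with $\psi_Y(0)\le1$, there are $z$ and $R$ with $\|z\|\le R\le q+2$ such that*

$$\psi_Y(y)<r\ \Rightarrow\ \|y-z\|\le R,\qquad\quad\psi_Y(y)>q+\gamma\ \Rightarrow\ \|y-z\|\ge\sigma R+\gamma.\tag{9}$$

Take increasing finite sets of rational demand points, containing $0$, whose union is a dense subset of $\{\psi_Y<r\}$. In the same way take one-point regions in $\{\psi_Y>q\}$. By Definition 3, the $j$th of these instances has a $\sigma$-separating location $z_j$.

The set $\{\psi_Y>q\}$ contains all $y$ with $\|y\|>q+1$, and the demand points have norm at most $r+1$. So for large $j$, Lemma 12 applies with $T=q+2$. It gives $\|z_j\|\le r_+(z_j)<q+2$.

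Let $(z,R)$ be a limit point of $(z_j,r_+(z_j))$. It satisfies the first implication, so $R>0$. The open ball of radius $\sigma R$ about $z$ misses $\{\psi_Y>q\}$. The second implication follows because $\psi_Y$ is $1$-Lipschitz.

*Step 3: $H(z,\lambda,\kappa)\ge\gamma^p/2$ for some $z$ and some $\lambda,\kappa$ bounded by a constant independent of the input.*

Apply Step 2 to $Y=N^{-1/p}(X,\dots,X)$ in $\mathbb R^{dN}$, and write the center obtained as $N^{-1/p}(z^1,\dots,z^N)$. Consider the compact planar sets

$$E_j=\{(\phi(y),\|y-z^j\|^p):y\in Z\},\qquad E=\frac1N\sum_jE_j,\qquad K=\operatorname{conv}E.$$

By (9), a point $(u,v)\in E$ has $v\le R^p$ if $u<r^p$. It has $v\ge\sigma^pR^p+\gamma^p$ if $u>(q+\gamma)^p$.

Since $\|z^j\|\le N^{1/p}(q+2)$, each $E_j$ has diameter $O(N^{1-1/p})$ for fixed $X$. By the Shapley–Folkman lemma [21], a point of $K$ is an average of points $e_j\in\operatorname{conv}E_j$, all but at most two of which lie in $E_j$. So it is within $O(N^{-1/p})$ of $E$.

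Put $\eta=\gamma^p/(2+2\sigma^p)$. For large $N$, all $(u,v)\in K$ thus satisfy

$$u\le u_0\ \Rightarrow\ v\le R^p+\eta,\qquad\quad u\ge\rho^p\ \Rightarrow\ v\ge\sigma^pR^p+\gamma^p-\eta.$$

Taking $y=0$ in every $E_j$ gives a point of $K$ with $u\le1<u_0$. Taking $y=(\rho+2,0,\dots,0)$ gives one with $u\ge\rho^p+1$ and $v\le(\rho+2+R)^p$. These are Slater points, so there are multipliers $\lambda,\kappa\ge0$ such that, on all of $K$,

$$v-\lambda(u-u_0)\le R^p+\eta,\qquad v-\kappa(u-\rho^p)\ge\sigma^pR^p+\gamma^p-\eta.$$

The same two points show that $\lambda\le(R^p+\eta)/(u_0-1)$ and $\kappa\le(\rho+2+R)^p$.

The maximum of a linear function over $K$ is the average of its maxima over the $E_j$, and likewise for minima. Therefore

$$\frac1N\sum_jH(z^j,\lambda,\kappa)\ge\gamma^p-(1+\sigma^p)\eta=\frac{\gamma^p}2,$$

and one of the $z^j$ is as required. By Step 1 it lies in $Z$. The number $N$ plays no role in the algorithm.

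*Step 4: computation.* The function $H$ splits over the coordinates:

$$H(z,\lambda,\kappa)=\kappa\rho^p-\sigma^p\lambda u_0+\sum_i\Big(\min_{s}\big\{|s-z_i|^p-\kappa\phi_i(s)\big\}-\sigma^p\max_{a}\big\{|a-z_i|^p-\lambda\phi_i(a)\big\}\Big).$$

Here $a$, $s$ and $z_i$ range over $[-\rho-2,\rho+2]$. Each $\phi_i^{1/p}$ is $1$-Lipschitz and at most $1$ at $0$. So on the ranges involved, all these expressions have Lipschitz constants independent of the input.

Restrict $\lambda,\kappa,z_i,a,s$ to grids of step $c/d$, for a small constant $c$. For each grid pair $(\lambda,\kappa)$, choose each $z_i$ separately. In polynomial time this maximizes $H$ to within $\gamma^p/4$. By Step 3 the value found is positive, and Step 1 finishes the proof. □

**Theorem 14.** *Let $1\le p\le\infty$ and $\rho>\sigma\ge1$. If $\rho>\rho_p(\sigma)$, then $\mathrm{Sep}(\rho,\sigma)$ can be solved in polynomial time. If $\rho<\rho_p(\sigma)$, it is NP-hard.*

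**Proof.** *The algorithm.* Let $x$ be the promised location, and let $s$ be any vertex of a region. Since $\rho r_+(x)\le r_-(x)\le r_+(x)+\|a_1-s\|$, we have

$$\|a_1-a_2\|/2\le r_+(x)\le\|a_1-s\|/(\rho-1).$$

Hence for fixed $\eta>0$, one of polynomially many values $r$ satisfies $r/(1+\eta)\le r_+(x)\le r$.

For $p<\infty$, run Lemma 9 on each pair $(r,\rho r/(1+\eta))$ with accuracy $\eta r$. At least one run succeeds. Divide all lengths by $(1+\eta)r$. If $\eta$ is small, Lemma 13 then applies with a ratio between $\rho_p(\sigma)$ and $\rho$.

For $p=\infty$, let $z$ be the center of the bounding box of $G_+$. Then $r_+(z)\le r_+(x)$ and $\|z-x\|\le r_+(x)$. So $r_-(z)\ge(\rho-1)r_+(x)>\sigma r_+(z)$.

*Hardness.* Let $p<\infty$. Choose an instance $I_0$ without a $\sigma$-separating location, and a random location with $r_-(X)>\rho r_+(X)$. After perturbing its probabilities, $X$ is uniform on a list of $k$ points, with repetitions allowed.

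Take an integer $T>1$ so large that $\psi_X(y)\ge r_-(X)$ whenever $\|y\|_\infty\ge T-1$. Take an integer $M\ge T+\Delta$ that also bounds the norms of the demand points. Add to $I_0$ finitely many boxes whose union is $\{T-1\le\|y\|_\infty\le2M\}$. This changes neither $r_-(X)$ nor the absence of separating locations. Now every location with $r_+\le M$ has $r_-<T$.

Apply Theorem 5 with small $\varepsilon$. In the YES case some location has $r_--\rho r_+$ at least a positive constant. In the NO case no location is $\sigma$-separating, for the following reasons.

- If $p>1$, item 3 shows that locations with $r_+\le M$ are not separating and have $r_-<T$. Lemma 12 excludes the others.
- If $p=1$, item 4 gives $r_-(z)\le r_-(y)+\tau\le\sigma(r_+(y)+\tau)\le\sigma r_+(z)$.

For $p=\infty$ the same two conclusions follow from Corollary 7 with $r=1$ and $q=\sigma$.

Finally, replace each region by its Minkowski sum with the $\ell_1$ ball of a small fixed radius $\varepsilon'$. The promise survives in the YES case. In the NO case every location now has $r_-\le\sigma r_+-\varepsilon'/d$. So evaluating the radii of an algorithm's output to inverse polynomial accuracy tells the cases apart. □

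### 4.4. The value of the threshold

**Theorem 15.** *We have $\rho_2(\sigma)=\sigma$ and $\rho_1(\sigma)=\sigma+1$. For $1<p<\infty$ with $p\ne2$, put $\theta=|1-2/p|$. Then*

$$\sigma<\rho_p(\sigma)\le\sigma^{1-\theta}(\sigma+2)^\theta,\qquad2^\theta\le\rho_p(1)\le3^\theta.$$

**Proof.** *Lower bounds.* By (2) and Lemma 12, the corridor with $r=1$, $q=\sigma$ and $T=\sigma+3$ has no $\sigma$-separating location. So the ratios of the pairs (3) are lower bounds for $\rho_p(\sigma)$. The choice $t=0$ gives $\sigma$, and by (6) a small $t$ gives more when $p\ne2$. The choice $t=1$ gives $\sigma+1$ for $p=1$, and gives $2^\theta$ for $\sigma=1$.

*Upper bound for $1<p<\infty$.* Put $z=\mathbb EX$. If $z$ is not $\sigma$-separating, then $\|z-s\|\le\sigma\|z-a\|$ for some $s\in S$ and $a\in G_+$. For $p=2$, identity (8) gives $\psi_X(s)\le\sigma\psi_X(a)$ at once.

For other $p$, choose a rank one map $B=\sigma'yf^{\mathsf T}$ with $B(z-a)=z-s$, where $0\le\sigma'\le\sigma$ and $\|y\|_p=\|f\|_{p'}=1$. The operator

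$$AY=Y-\mathbb EY+B\,\mathbb EY$$

on random vectors sends $X-a$ to $X-s$. We bound its norm on $L_p$.

Let $p_1\in\{1,\infty\}$ lie on the same side of $2$ as $p$. Put $w(\zeta)=(1-\zeta)/2+\zeta/p_1$, so that $w(\theta)=1/p$. Define $B_\zeta$ and $A_\zeta$ by replacing the nonzero entries $y_i$ and $f_i$ with

$$\operatorname{sgn}(y_i)|y_i|^{pw(\zeta)}\qquad\text{and}\qquad\operatorname{sgn}(f_i)|f_i|^{p'(1-w(\zeta))}.$$

This is a bounded analytic family on the strip $0\le\operatorname{Re}\zeta\le1$, with $A_\theta=A$.

On $\operatorname{Re}\zeta=0$ the map $B_\zeta$ has $\ell_2$ norm at most $\sigma$. By orthogonality, $A_\zeta$ has $L_2$ norm at most $\sigma$ there. On $\operatorname{Re}\zeta=1$ the triangle inequality bounds its $L_{p_1}$ norm by $\sigma+2$. Stein's interpolation theorem [22] bounds the $L_p$ norm of $A_\theta$ by the weighted geometric mean of these two numbers. Hence $\psi_X(s)\le\sigma^{1-\theta}(\sigma+2)^\theta\psi_X(a)$.

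*Upper bound for $p=1$.* Fix a coordinate $i$. For $a\in\mathbb R$ consider the compact interval

$$J_a=\{z\in\mathbb R:\ \sigma|a-z|+\phi_i(z)\le(\sigma+1)\phi_i(a)\},$$

which contains $a$. We show that any two of these intervals meet.

Let $a\ne b$, $u=\phi_i(a)\le v=\phi_i(b)$ and $e=v-u$. Note that $|a-b|\le u+v$. By convexity of $\phi_i$, the point $(1-t)a+tb$ lies in $J_a\cap J_b$ provided that $0\le t\le1$ and

$$t\,(\sigma(u+v)+e)\le\sigma u,\qquad(1-t)(\sigma(u+v)-e)\le\sigma v.$$

Choose $t$ to give equality in the first condition. The second then reads

$$(\sigma v+e)(\sigma(u+v)-e)\le\sigma v\,(\sigma(u+v)+e),$$

and its right side exceeds its left by $(\sigma+1)e^2$.

Thus all the $J_a$ share a point $z_i$. Summing over the coordinates gives $\sigma\|a-z\|+\psi_X(z)\le(\sigma+1)\psi_X(a)$ for all $a\in\mathbb R^d$. If $\|z-s\|\le\sigma\|z-a\|$, then (1) yields $\psi_X(s)\le(\sigma+1)\psi_X(a)$. □

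## 5. Illustrative examples

### 5.1. Some Euclidean objectives

For differentiable $U$, condition (4) reads $\partial_rU/r+\partial_qU/q\le0$. Assuming P ≠ NP, Theorem 10 gives the following for $p=2$.

| Objective | Tractable? |
|---|---|
| $q^2-\lambda r^2$, with $\lambda\ge0$ | exactly when $\lambda\ge1$ |
| $q-\lambda r$, with $\lambda\ge0$ | for no $\lambda$ |
| $\max(0,q-r)$ | yes |
| $g(q)-g(r)$, with $g$ continuous and nondecreasing | exactly when $g(u)=cu^2+c'$ |

For the last row, exchange $r$ and $q$ in (4). This forces equality, so $g(\sqrt u)$ is affine in $u$.

### 5.2. Repelling points instead of regions

The Euclidean hardness comes from the regions, as the next result shows. Rounding by a random direction was used for dispersion problems in [11,23].

**Theorem 16.** *Let $p=2$. On instances whose regions are single points, every objective is tractable.*

**Proof.** As in Theorem 10, it suffices to find, for a given attainable pair $(r,q)\in[0,1]^2$, a location with $r_+\le r+\varepsilon$ and $r_-\ge q-\varepsilon$. Let $N=n+m$, and let $c$ be a large constant.

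If $d\le c\,\varepsilon^{-2}\ln N$, inspect a grid that forms an $\varepsilon$-net of the unit ball about $a_1$. It has $O(1/\varepsilon)^d$ points, which is polynomial in $N$.

Otherwise take $X$ from Lemma 9 with accuracy $\varepsilon/2$, and let $z$ and $\tau$ be as in (8). Hoeffding's inequality and the method of conditional expectations give $\xi\in\{\pm1\}^d$ such that

$$|\xi\cdot(z-y)|\le\|z-y\|\sqrt{2\ln(4N)}$$

for all $N$ data points $y$. Put $x=z+\sqrt{\tau/d}\,\xi$. Since $2\sqrt\tau\,\|z-y\|\le\psi_X(y)^2$,

$$\big|\,\|x-y\|^2-\psi_X(y)^2\big|\le\psi_X(y)^2\sqrt{2\ln(4N)/d}.$$

So a rational approximation of $x$ is as required. □

## 6. Conclusion and extensions

When the dimension is part of the input and the regions are listed by their vertices, the Euclidean quadratic margin of [16] lies on the boundary of what polynomial time allows, unless P = NP. Giving more weight to repulsion, changing the exponent of the margin, or changing $p$ each rules out an approximation scheme. For separation with finite $p$, one relaxation and one rounding method succeed at every fixed ratio above the hardness threshold.

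Several questions remain. We have no closed form for $\rho_p(\sigma)$ when $p\notin\{1,2,\infty\}$, and we do not treat $\rho=\rho_p(\sigma)$. Theorem 5 uses the vertex description of the regions, so the Euclidean classification for polytopes given by inequalities is open. It would also be useful to know the thresholds for other norms and for several facilities.
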